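\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\ee{\mathbf e}
\def\UU{\mathcal U}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\NN{\mathcal N}
\def\LL{\mathcal L}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

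\begin{document}
\title[Global pointwise control]{Global pointwise control of the nonlinear Gear--Grimshaw system in arbitrarily short time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear Gear--Grimshaw system on the circle, with one control in each equation, both acting through a Dirac measure at the same point. We prove that any state in $L^2\times L^2$ can be driven exactly to any other one in any positive time. We assume only that the dispersion matrix has distinct non-zero eigenvalues and that the cubic potential of the nonlinearity is not the cube of a linear form. No smallness or Diophantine condition is needed. The controls are locally square integrable on the open time interval, and square integrable if both states belong to $H^1\times H^1$. The result also holds for almost every Hamiltonian system of $n$ coupled Korteweg--de Vries equations with $n$ controls at one point.
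\end{abstract}
\maketitle

\section{Introduction}\label{s1}

Long internal waves in a stratified fluid travel in several vertical modes, and two modes with nearly equal speeds exchange energy efficiently. Gear and Grimshaw \cite{GG} modelled this situation by two Korteweg--de Vries (KdV) equations, coupled through both the dispersive and the nonlinear terms; see also \cite{BPST}. We study their system on $\TT=\RR/2\pi\ZZ$, with two sources placed at a point $x_0$:
\begin{equation}\label{11}
\begin{cases}
u_t+u_{xxx}+a_3v_{xxx}+uu_x+a_1vv_x+a_2(uv)_x=f(t)\delta_{x_0},\\
b_1v_t+rv_x+v_{xxx}+b_2a_3u_{xxx}+vv_x+b_2a_2uu_x+b_2a_1(uv)_x=g(t)\delta_{x_0}.
\end{cases}
\end{equation}
All quantities are real, and $b_1,b_2>0$.

\subsection{Setting of the problem}
In the variables $U=(\sqrt{b_2}\,u,\sqrt{b_1}\,v)$, system \eqref{11} is the case $n=2$ of
\begin{equation}\label{12}
U_t+DU_{xxx}+\big(RU+Q(U,U)\big)_x=F(t)\delta_{x_0},\qquad U(t,x),\,F(t)\in\RR^n.
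\end{equation}
Here $D$ and $R$ are symmetric matrices, and $Q:\RR^n\times\RR^n\to\RR^n$ is a bilinear map such that $Q(\xi,\eta)\cdot\zeta$ is symmetric in its three arguments. Thus $Q(\xi,\xi)$ is the gradient of the \emph{cubic potential} $P(\xi):=\frac13Q(\xi,\xi)\cdot\xi$, and the matrices $L_\xi:=Q(\xi,\cdot)$ are symmetric. For \eqref{11} we have
\begin{equation}\label{13}
D=\begin{pmatrix}1&a_3\sqrt{b_2/b_1}\\ a_3\sqrt{b_2/b_1}&1/b_1\end{pmatrix},\qquad
6P=b_2(u^3+3a_2u^2v+3a_1uv^2)+v^3.
\end{equation}
We write $H^s$ for $H^s(\TT;\RR^n)$, $L^2$ for $H^0$, and $\norm{\cdot}$ for the norm of $L^2$.

\begin{definition}
A \emph{trajectory} on $[0,T]$ is a function
\[
U\in X_T:=C([0,T];H^1)\cap L^2(0,T;H^2)
\]
that satisfies \eqref{12} in the sense of distributions for some $F\in L^2(0,T;\RR^n)$. A \emph{solution} on $[0,T]$ is a function $U\in C([0,T];L^2)$, with $U_x\in L^1(0,T;L^\infty)$, that is a trajectory on each compact subinterval of $(0,T)$.
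\end{definition}

Every trajectory is a solution, and a solution is determined by its initial state and its control. Indeed, the difference $W$ of two solutions $U,U'$ with the same control satisfies
\[
\frac{d}{dt}\norm W^2=-\int_\TT Q(U_x+U'_x,W)\cdot W\,dx\qtq{on}(0,T),
\]
and Gronwall's lemma applies. Our subject is the nonlinear form of a question of Haraux \cite{Har}, which was studied in \cite{CKP} for the linearization of \eqref{11}.

\medskip
\noindent\textbf{Global pointwise control problem:} Can two arbitrary states be joined by a solution of \eqref{11}, in a time prescribed independently of their size?

\subsection{State of the art}
Capistrano--Filho, Komornik and Pazoto \cite{CKP} used Ingham type inequalities to prove the pointwise controllability of the linearized system for almost all parameters. They also considered the use of a single control, and indicated without proof a local result for the nonlinear system in $H^2\times H^2$. On a bounded interval, the boundary controllability of the nonlinear system is known for small data; see \cite{MOP,CP,CGP}. For large data, Capistrano--Filho and Gomes \cite{CG} treated a class of coupled KdV systems on the circle with dispersions of opposite signs. Their controls are distributed over an open set, and the control time depends on the size of the data. The same two features are present in the theorem of Laurent, Rosier and Zhang \cite{LRZ} for the scalar equation.

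Chapouly \cite{Cha} obtained global controllability in short time for the KdV equation on an interval, by means of boundary controls and an additional force acting on the whole interval. Recently Niu and Xiang \cite{NX} proved it for the cubic Schr\"odinger equation on the circle, with a control supported in an open set. They use high frequency wave packets to create a transport term, in the spirit of Coron's return method \cite{Cor}. Their strategy is the closest to ours.

Two further difficulties arise for \eqref{11}. First, the resonances between the two wave families affect even the free Cauchy problem, whose known well-posedness thresholds depend on arithmetic properties of the coefficients \cite{YZ}. Second, there is in general neither a Galilean invariance nor a coercive Hamiltonian.

\subsection{Main results}
We answer the above question for all parameters outside three explicit algebraic sets.

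\begin{theorem}\label{t11}
Assume that
\begin{equation}\label{14}
a_3^2b_2\ne1,\qquad (a_3,b_1)\ne(0,1),\qquad (a_1-a_2^2,\ b_2a_2^3)\ne(0,1).
\end{equation}
Let $x_0\in\TT$, $T>0$ and $(u_0,v_0),(u_T,v_T)\in L^2(\TT)\times L^2(\TT)$ be arbitrary. Then there are $f,g\in L^2_{\rm loc}(0,T)$ for which \eqref{11} has a unique solution on $[0,T]$ starting from $(u_0,v_0)$, and this solution satisfies
\[
u(T)=u_T\qtq{and}v(T)=v_T.
\]
If both states belong to $H^1(\TT)\times H^1(\TT)$, then we may choose $f,g\in L^2(0,T)$ and $(u,v)\in X_T$.
\end{theorem}

We call \eqref{12} \emph{globally pointwise controllable} if, for all $x_0$ and $T>0$, any two states in $L^2$ are joined by a solution on $[0,T]$, and any two states in $H^1$ by a trajectory on $[0,T]$. By \eqref{13}, the conditions \eqref{14} say that $D$ is invertible, that its eigenvalues are distinct, and that $P$ is not a cube. Hence Theorem \ref{t11} is contained in

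\begin{theorem}\label{t12}
Let $R$ be any symmetric matrix.
\begin{enumerate}[\upshape (i)]
\item If $n=2$, the eigenvalues of $D$ are distinct and non-zero, and $P$ is not the cube of a (possibly zero) linear form, then \eqref{12} is globally pointwise controllable.
\item For each $n$, the same conclusion holds for all pairs $(D,Q)$ outside a null set that does not depend on $R$.
\end{enumerate}
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Theorem \ref{t11} includes parameters for which the linearized system is not controllable. If $r=(1-a_3^2b_2)k^2$ for an integer $k\ge1$, then $(-a_3,1)\sin k(x-x_0)$ is a stationary solution of the linearized system that vanishes at $x_0$.
\item Theorem \ref{t12} (i) also covers the Majda--Biello system \cite{MB}, where $D=\operatorname{diag}(1,\alpha)$ and $P=uv^2/2$, for every $\alpha\ne0,1$.
\item We always use one control per equation, and we give no estimate of its size. We do not claim that the conditions \eqref{14} are necessary.
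\end{enumerate}
\end{remarks}

The proof uses the control in three ways. First, a feedback at $x_0$ absorbs the waves crossing this point and makes the system smoothing, whatever its resonances. This feedback is an integrated form of the point dissipation of Russell and Zhang \cite{RZ}. Second, the control sustains a wave of frequency $N$ and of amplitude proportional to $N$. As $N\to\infty$, its only effect on the rest of the solution is a drift $M\partial_x$ with an explicit matrix $M$. The main estimate of the paper shows that this large wave can be kept stable from one point. Third, fast drifts alternating with short impulses allow us to add arbitrary functions with values in the range of $M$. The remaining directions are obtained by a saturation argument, in the manner of Agrachev and Sarychev \cite{AS}.

The paper is organized as follows. Section \ref{s2} studies the feedback, and Section \ref{s3} derives its local consequences. The drift is constructed in Section \ref{s4} and exploited in Section \ref{s5}. Theorem \ref{t12} is proved in Section \ref{s6}.

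\section{Pointwise dissipation}\label{s2}

From now on $x_0=0$, and $D$ has distinct non-zero eigenvalues. After an orthogonal change of variables, $D=\operatorname{diag}(d_1,\ldots,d_n)$ in the canonical basis $\ee_1,\ldots,\ee_n$.

A smooth function $U$ on $[0,2\pi]$ satisfying the \emph{matching conditions}
\begin{equation}\label{21}
U(0)=U(2\pi),\qquad U_x(0)=U_x(2\pi)
\end{equation}
belongs to $H^2$. Its third derivative on $\TT$ is the classical one plus $(U_{xx}(0)-U_{xx}(2\pi))\delta_0$. So the control leaves a third boundary condition at our disposal. For the $l$th component $u$ we choose
\begin{equation}\label{22}
u_{xx}(2\pi)=0\quad\text{if }d_l>0,\qquad u_{xx}(0)=0\quad\text{if }d_l<0.
\end{equation}

\begin{lemma}\label{l21}
There is $\lambda_0\ge1$ such that, for $\re z\ge\lambda_0$, the problem $zU+DU_{xxx}=G$ on $(0,2\pi)$ with \eqref{21}--\eqref{22} is uniquely solvable. Its Green function $\GG_z(x,y)$ is diagonal, holomorphic in $z$, of class $C^1$ on $[0,2\pi]^2$, and
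\begin{equation}\label{23}
\abs{\partial_x^i\partial_y^j\GG_z(x,y)}\le C_{ij}\abs z^{(i+j-2)/3}\qtq{for}x\ne y.
\end{equation}
\end{lemma}

\begin{proof}
By scaling and reflection we may assume that $n=1$ and $D=1$. The roots of $\rho^3=-z$ are $\rho_0=-z^{1/3}$ and $\rho_\pm=z^{1/3}e^{\pm i\pi/3}$. They satisfy $\re\rho_0\le-\abs z^{1/3}/2$ and $\re\rho_\pm\ge0$. A fundamental solution of class $C^1$ is
\[
g(x)=\frac{e^{\rho_0x}}{3\rho_0^2}\quad(x>0),\qquad g(x)=-\sum_\pm\frac{e^{\rho_\pm x}}{3\rho_\pm^2}\quad(x<0).
\]
We look for
\[
\GG_z(x,y)=g(x-y)+c_0\rho_0^{-2}e^{\rho_0x}+\sum_\pm c_\pm\rho_\pm^{-2}e^{\rho_\pm(x-2\pi)}.
\]
Set $\epsilon_\pm=e^{-2\pi\rho_\pm}$ and $\epsilon_0=e^{2\pi\rho_0}=\epsilon_+\epsilon_-$, and then $\gamma_0=c_0(1-\epsilon_0)$ and $\gamma_\pm=c_\pm(\epsilon_\pm-1)$. The boundary conditions prescribe the three quantities
\[
\sum_{\iota\in\{0,+,-\}}(\rho_\iota z^{-1/3})^{-m}\gamma_\iota\quad(m=1,2),\qquad c_0\epsilon_0+c_++c_-
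\]
as functions of $y$ whose $j$th derivatives are $O(\abs z^{j/3})$.

The matrix of this system depends only on $(\epsilon_+,\epsilon_-)$, and it is invertible on the compact set where $\abs{\epsilon_\pm}\le1$ and $\epsilon_+\epsilon_-=0$. Indeed, there the homogeneous system gives $\gamma_0=\gamma_+=\gamma_-$ and $c_-=-c_+$. Hence $c_+(2-\epsilon_+-\epsilon_-)=0$, and all the coefficients vanish. Since $\epsilon_0\to0$ as $\abs z\to\infty$, the inverse matrix is bounded for large $\abs z$. This proves the lemma.
\end{proof}

\begin{proposition}\label{p22}
There is a semigroup $S(t)$, strongly continuous on $L^2$ and on $H^1$, with the following properties for each $T>0$.
\begin{enumerate}[\upshape (i)]
\item $\norm{S(t)W_0}_{H^s}\le C_Tt^{-s/2}\norm{W_0}$ for $0\le s\le2$ and $0<t\le T$.
\item If $W_0\in H^1$ and $G\in L^2(0,T;L^2)$, then $W(t)=S(t)W_0+\int_0^tS(t-t')G(t')\,dt'$ belongs to $X_T$ and satisfies
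\[
W_t+DW_{xxx}=G+F\delta_0
\]
for some $F\in L^2(0,T;\RR^n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Again let $n=1$ and $D=1$. Consider $\mathcal A=-\partial_x^3$ on the domain
\[
\mathcal D=\{w\in H^3(0,2\pi):\ w(0)=w(2\pi),\ w_x(2\pi)=0,\ w_{xx}(0)=w_{xx}(2\pi)\}.
\]
We have $2(\mathcal Aw,w)=-w_x(0)^2$, and $\mathcal A^*$ is the conjugate of $\mathcal A$ by the reflection $x\mapsto2\pi-x$. Hence $\mathcal A$ generates a contraction semigroup on $L^2$. It fixes the constants and preserves the mean.

We claim that $[L^2,\mathcal D]_{1/3}=H^1(\TT)$. The left side embeds in $H^1(0,2\pi)$, and the dense subspace $\mathcal D$ satisfies $w(0)=w(2\pi)$; this gives one inclusion. Conversely, $\mathcal D$ contains $H^3_0(0,2\pi)$ and the even functions of $H^3(\TT)$. So the left side contains $[L^2,H^3_0]_{1/3}=H^1_0(0,2\pi)$ (see \cite[Chapter 1, Section 11]{LM}) and the even functions of $H^1(\TT)$. These two spaces span $H^1(\TT)$.

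Consequently $e^{t\mathcal A}$ and $e^{t\mathcal A^*}$ are strongly continuous on $H^1$, and by duality on $H^{-1}$. We define $S(t)$ on $L^2$ by
\[
\partial_xS(t)u=e^{t\mathcal A}u_x,\qquad \int_0^{2\pi}x\,S(t)u\,dx=\int_0^{2\pi}xu\,dx.
\]
Under \eqref{21}--\eqref{22} we have $\int_0^{2\pi}xu_{xxx}\,dx=0$. Therefore the generator of $S(t)$ on $H^1$ is $-\partial_x^3$ on $\{u\in H^1:u_x\in\mathcal D\}$, and these functions satisfy \eqref{21}--\eqref{22}.

If $W_0$ is in this domain and $G$ is smooth, then $W$ solves the equation in (ii) with $F=W_{xx}(t,0)$, and
\begin{equation}\label{24}
\frac d{dt}\norm{W_x}^2+F^2=-2\int_\TT GW_{xx}\,dx.
\end{equation}
When $W_0=0$, the Laplace transform, \eqref{23} and Plancherel's theorem bound $W$ in $L^2(0,T;H^2)$ by the norm of $G$ in $L^2(0,T;L^2)$. Then \eqref{24} bounds $W$ in $X_T$ and $F$ in $L^2(0,T)$.

In particular, $w\mapsto\int_0^Te^{(T-t)\mathcal A}w(t)\,dt$ is bounded from $L^2(0,T;H^{-1})$ to $L^2$. By duality and reflection,
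\begin{equation}\label{25}
\int_0^T\norm{e^{t\mathcal A}w}_{H^1}^2dt\le C_T\norm w^2.
\end{equation}
Together with \eqref{24}, this gives the corresponding bounds when $G=0$, and (ii) follows by density.

Since $e^{t\mathcal A}$ is bounded on $H^1$ for $t\le T$, \eqref{25} implies $\norm{e^{t\mathcal A}w}_{H^1}\le C_Tt^{-1/2}\norm w$. The same holds for $\mathcal A^*$, so the norm of $e^{t\mathcal A}:H^{-1}\to L^2$ is also $O(t^{-1/2})$. This proves (i) for $s=0,1,2$, and we conclude by interpolation.
\end{proof}

\begin{lemma}\label{l23}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Every state $U_0\in L^2$ starts a solution on some interval $[0,T']$, with $U(t)\in H^1$ for $t>0$. If $U_0\in H^1$, it is a trajectory.
\item Let $V$ be a trajectory on $[0,T]$. If $W_0\in H^1$ and $\norm{W_0}$ is small enough, then there is a trajectory $U$ on $[0,T]$ such that $U(0)=V(0)+W_0$ and
\[
\norm{U(T)-V(T)}_{H^1}\le C_V\norm{W_0}.
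\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $V=0$ and $W_0=U_0$ in case (i), we solve
\begin{equation}\label{26}
W(t)=S(t)W_0-\int_0^tS(t-t')\big(RW+2Q(V,W)+Q(W,W)\big)_x(t')\,dt'
\end{equation}
in the norm $\sup_t\big(\norm{W(t)}+t^{1/2}\norm{W(t)}_{H^1}\big)$. We have
\[
\norm{(RW+2Q(V,W))_x}\le C_V\norm W_{H^1},\qquad
\norm{Q(W,W')_x}\le C\big(\norm W_{L^\infty}\norm{W'_x}+\norm{W_x}\norm{W'}_{L^\infty}\big),
\]
and $\norm W_{L^\infty}\le C\norm W^{1/2}\norm W_{H^1}^{1/2}$. So the source term is $O(t^{-3/4})$ in $L^2$. By Proposition \ref{p22} (i) we get a contraction on an interval whose length depends only on $V$ and on a bound for $\norm{W_0}$. The norm of the fixed point is at most $C\norm{W_0}$. For small $W_0$, finitely many such steps cover $[0,T]$.

The function $W$ is continuous in $H^1$ for $t>0$, and $\norm{W(t)}_{H^{7/4}}=O(t^{-7/8})$. Hence $W_x\in L^1_tL^\infty_x$. If $W_0\in H^1$, then the contraction also works near $t=0$ in $C_tH^1$. We conclude by applying Proposition \ref{p22} (ii) and setting $U=V+W$.
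\end{proof}

\section{Local pointwise controllability}\label{s3}

The system \eqref{12} is invariant under the \emph{time reversal}
\[
U(t,x)\mapsto U(T-t,-x),\qquad F(t)\mapsto-F(T-t).
\]
Given a trajectory $V$ on $[0,T]$, let $\mathcal R_V\subset H^1$ be the set of final states of the functions $W\in X_T$ that satisfy $W(0)=0$ and
\begin{equation}\label{31}
W_t+DW_{xxx}+\big(RW+2Q(V,W)\big)_x=F\delta_0
\end{equation}
for some $F\in L^2(0,T;\RR^n)$.

\begin{lemma}\label{l31}
The subspace $\mathcal R_V$ is closed and has finite codimension. Let $\pi$ be a bounded projection of $H^1$ with $\pi\mathcal R_V=\pi H^1$. Then for all small $W_0\in H^1$ and $W_1\in\pi H^1$ there is a trajectory $V+W$ such that $W(0)=W_0$ and $\pi W(T)=W_1$. It can be chosen so that $W\to0$ in $X_T$ as $(W_0,W_1)\to0$.
\end{lemma}

\begin{proof}
The first part is a variant of Russell's principle \cite{Rus}. Dropping the quadratic term in \eqref{26}, we obtain a solution of \eqref{31} in $X_T$ for each initial state in $H^1$. We may also add any source in $L^2(0,T;L^2)$. Without a source, the map $\mathcal S:W(0)\mapsto W(T)$ is bounded from $L^2$ to $H^1$, and hence compact on $H^1$.

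By time reversal there is also a bounded operator $\mathcal S'$ on $H^1$ such that a solution of \eqref{31} joins $\mathcal S'W_1$ to $W_1$. Subtracting from it the solution that joins $\mathcal S'W_1$ to $\mathcal S\mathcal S'W_1$, we see that $\mathcal R_V$ contains the range of $I-\mathcal S\mathcal S'$. This range is closed and has finite codimension, so the same is true of $\mathcal R_V$.

Consider now the Banach space of triples $(W,F,G)\in X_T\times L^2(0,T;\RR^n)\times L^2(0,T;L^2)$ satisfying $W_t+DW_{xxx}=G+F\delta_0$. The map
\[
(W,F,G)\mapsto\Big(G+\big(RW+2Q(V,W)+Q(W,W)\big)_x,\ W(0),\ \pi W(T)\Big)
\]
into $L^2(0,T;L^2)\times H^1\times\pi H^1$ is of class $C^1$. By the above and the assumption on $\pi$, its derivative at $0$ is onto. By the theorem of Graves \cite{Gra}, such a map sends each neighborhood of $0$ onto a neighborhood of $0$.
\end{proof}

\begin{proposition}\label{p32}
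For every trajectory $V$ on $[0,T]$ there is a trajectory on $[0,T]$ that starts from $V(0)$ and ends at a trigonometric polynomial arbitrarily close to $V(T)$ in $H^1$.
\end{proposition}

\begin{proof}
Let $\pi_m$ be the projection on the Fourier modes $\abs k>m$. The trigonometric polynomials are dense, so they map onto the finite dimensional space $H^1/\mathcal R_V$. Hence $\pi_m\mathcal R_V=\pi_mH^1$ for some $m$. We apply Lemma \ref{l31} with $W_0=0$ and $W_1=-\pi_{m'}V(T)$, where $m'>m$ is large.
\end{proof}

Although the linearization at $0$ may fail to be controllable, another constant state can be used instead.

\begin{proposition}\label{p33}
Assume that $L_\xi$ is invertible for some $\xi\in\RR^n$. Then there is a constant state $c\in\RR^n$ with the following property. For each $T>0$, all states in some $H^1$ neighborhood of $c$ are joined to $c$ by trajectories on $[0,T]$.
\end{proposition}

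\begin{proof}
For $V\equiv c=s\xi$, the Fourier coefficients of the solutions of \eqref{31} satisfy
\[
\hat W_k'=iA_k\hat W_k+\frac F{2\pi},\qquad A_k:=k^3D-kR-2skL_\xi.
\]
For each $K$, the determinant of the block matrix $(A_k^m)_{\abs k\le K,\ 0\le m\le2K}$ is a polynomial in $s$. Its leading coefficient is the determinant of $(k^m(-2L_\xi)^m)$, which is non-zero by Vandermonde's formula. We fix $s$ so that none of these countably many determinants vanishes. By Lemma \ref{l31} it suffices to prove that $\mathcal R_V$ is dense.

Let $\Omega$ be the set of all eigenvalues of the symmetric matrices $A_k$. For large $k$ these eigenvalues are of size $\abs k^3$, so $\sum_{\omega\in\Omega\setminus\{0\}}\abs\omega^{-1}<\infty$. Fix $\omega_*\in\Omega$, and choose $K$ such that $\omega_*$ is not an eigenvalue of $A_k$ for $\abs k>K$.

There is $\chi\in C_c^\infty(0,T)$ whose Fourier transform $\hat\chi$ equals $1$ at $\omega_*$ and vanishes on the rest of $\Omega$. Indeed, take $\rho>\abs{\omega_*}$ large, and convolve the uniform probability densities on $[0,2\pi/\abs\omega]$ over all $\omega\in\Omega$ with $\abs\omega>\rho$. The result is smooth and has a small support. Its transform vanishes at these $\omega$, but not at $\omega_*$. It remains to apply $\partial_t-i\omega$ for the finitely many other $\omega\ne\omega_*$, to translate and to normalize.

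The control $F=2\pi\sum_{m=0}^{2K}\chi^{(m)}\xi_m$, with $\xi_m\in\CC^n$, produces a solution with $\hat W_k(t)=O(\abs k^{-3})$. Hence $W\in X_T$, and
\[
\hat W_k(T)=e^{iTA_k}\,\hat\chi(A_k)\sum_{m=0}^{2K}(iA_k)^m\xi_m.
\]
Here $\hat\chi(A_k)$ is the projection on $\ker(A_k-\omega_*)$, and the sums with $\abs k\le K$ can be prescribed arbitrarily. So we reach $\zeta e^{ikx}$ whenever $A_k\zeta=\omega_*\zeta$. Varying $\omega_*$ and taking real parts, we reach all trigonometric polynomials.
\end{proof}

\section{Use of a carrier wave}\label{s4}

For $j=1,\ldots,n$ we introduce the symmetric matrices
\begin{equation}\label{41}
\Lambda_j:=\sum_{l\ne j}\frac{\ee_l\otimes\ee_l}{d_l-d_j},\qquad
M_j:=8L_{\ee_j}\Lambda_jL_{\ee_j}-\frac4{3d_j}L_{Q(\ee_j,\ee_j)}.
\end{equation}

\begin{definition}
The index $j$ is \emph{admissible} if at least one of the following conditions holds:
\begin{enumerate}[\upshape (a)]
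\item $d_j\ne m^2d_l$ for $m=2,3,4$ and all $l$;
\item $L_{\ee_j}$ is a multiple of $\ee_j\otimes\ee_j$.
\end{enumerate}
\end{definition}

In this section $R=R(t)$ may be any smooth function with values in the symmetric matrices. A \emph{regular solution with coefficient $R$} is a function $U\in C^\infty([0,T]\times[0,2\pi])$ that satisfies \eqref{21} and
\[
U_t+DU_{xxx}+\big(RU+Q(U,U)\big)_x=0\qtq{in}[0,T]\times[0,2\pi].
\]
When $R$ is the constant matrix in \eqref{12}, it is a trajectory.

\begin{theorem}\label{t41}
There is $a_*>0$, depending only on $D$ and $Q$, with the following property. Let $j$ be admissible, let $a\in C_c^\infty(0,T)$ be real with $\abs a\le a_*$, and let $V$ be a regular solution with coefficient $R+a^2M_j$. Then there are regular solutions $U$ with coefficient $R$ such that $U(0)=V(0)$ and $U-V$ is arbitrarily small in $L^2(([0,T]\setminus\supp a)\times\TT)$.
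\end{theorem}

It is essential that $a_*$ does not depend on $R$ or $V$, because we shall apply the theorem repeatedly. For the proof we write $\ee,d,\Lambda,M$ instead of $\ee_j,d_j,\Lambda_j,M_j$, and $q:=Q(\ee,\ee)$. Given a large integer $N$ and a smooth real function $\phi$, we set
\begin{equation}\label{42}
\vartheta:=dN^3t+N\phi(t),\qquad\theta:=Nx+\vartheta,\qquad\psi:=2Na(t)\cos\theta.
\end{equation}
We first construct an approximate solution containing the wave $\psi\ee$.

\begin{lemma}\label{l42}
There is $\phi$, independent of $N$, such that for all large $N$ there are smooth functions $U^N,\Phi^N$ on $[0,T]\times[0,2\pi]$ with the following properties. The function $U^N$ satisfies \eqref{21} and
\[
U^N_t+DU^N_{xxx}+\big(RU^N+Q(U^N,U^N)\big)_x=\Phi^N_x.
\]
For $t\notin\supp a$ we have $U^N=V$ and $\Phi^N=0$. Finally,
\[
\sup_{t,x}\abs{U^N-\psi\ee}=O(1),\qquad\int_0^{2\pi}\sup_t\abs{\Phi^N}\,dx=O(N^{-1}).
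\]
\end{lemma}

\begin{proof}
\emph{Step 1: the interior expansion.} We look for
\[
\UU=N\UU_{-1}+\UU_0+N^{-1}\UU_1+N^{-2}\UU_2,\qquad\UU_{-1}=2a\cos\theta\,\ee,
\]
where the $\UU_i(t,x,\theta)$ are real trigonometric polynomials in $\theta$, and $\UU_1,\UU_2$ have zero mean in $\theta$. We denote by $[\,\cdot\,]_m$ the coefficient of $e^{im\theta}$; it suffices to consider $m\ge0$. We have
\[
R\UU+Q(\UU,\UU)=N^2\FF_{-2}+N\FF_{-1}+\FF_0+O(N^{-1}),
\]
where $\FF_{-2}=4a^2q\cos^2\theta$ and
\[
\FF_{-1}=R\UU_{-1}+2Q(\UU_{-1},\UU_0),\qquad
\FF_0=R\UU_0+Q(\UU_0,\UU_0)+2Q(\UU_{-1},\UU_1).
\]
The operator $\LL:=d\partial_\theta+D\partial_\theta^3$ acts on the $m$th harmonic as $-im(m^2D-d)$. In particular $\LL\UU_{-1}=0$. The terms of order $N^3$, $N^2$ and $N$ in the equation vanish if
\begin{align}
&\LL\UU_0+\partial_\theta\FF_{-2}=0,\label{43}\\
&\LL\UU_1+3D\partial_\theta^2\partial_x\UU_0+\phi'\partial_\theta\UU_{-1}+\partial_\theta\FF_{-1}=0,\label{44}\\
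&\LL\UU_2+3D\partial_\theta^2\partial_x\UU_1+(3D\partial_x^2+\phi')\partial_\theta\UU_0+\partial_t\UU_{-1}+\partial_\theta\FF_0+\partial_x\FF_{-1}=0.\label{45}
\end{align}
Assume condition (a) for the moment. Define
\[
\tilde V:=V-\frac{2a^2}{3d}q,\qquad Y:=a^2(4D-d)^{-1}q,\qquad p:=R\ee+2L_\ee(\tilde V+Y),
\]
and then define $\phi$ and $\sigma$ by
\[
\phi'=-\frac1{2\pi}\int_0^{2\pi}\ee\cdot p\,dx,\qquad 3d\sigma_x=\phi'+\ee\cdot p,\qquad\sigma(t,0)=0.
\]
Note that $\sigma$ satisfies \eqref{21}. Equation \eqref{43} is solved by
\[
[\UU_0]_0=\tilde V,\qquad[\UU_0]_1=ia\sigma\ee,\qquad[\UU_0]_2=Y.
\]
The harmonics $0,1,2,3$ of $\FF_{-1}$ are then $0$, $ap$, $2ia^2\sigma q$ and $2aL_\ee Y$. Hence \eqref{44} is solved by
\[
[\UU_1]_1=\eta\ee+a\Lambda p,\qquad[\UU_1]_2=2i\sigma Y,\qquad[\UU_1]_3=2a(9D-d)^{-1}L_\ee Y,
\]
with an arbitrary real function $\eta(t,x)$. These formulas give
\begin{align*}
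[\FF_0]_1&=ia\sigma(R\ee+2L_\ee\tilde V-2L_\ee Y+4L_\ee Y)=ia\sigma p,\\
[\FF_0]_0&=R\tilde V+Q(\tilde V,\tilde V)+2Q(Y,Y)+(2a^2\sigma^2+4a\eta)q+4a^2L_\ee\Lambda p.
\end{align*}
The mean of \eqref{45} in $\theta$ is trivially satisfied. The $\ee$ component of its first harmonic is
\[
-3d\eta_x-3da\sigma_{xx}-a\sigma(\phi'+\ee\cdot p)+a'+a\,\ee\cdot p_x
=-3d\eta_x-3da\sigma\sigma_x+a'.
\]
It vanishes for
\[
\eta=-\frac{a\sigma^2}2+\frac{a'x}{3d}.
\]
All the other components of \eqref{45} have $1\le m\le4$, and we solve them for $\UU_2$ by inverting $\LL$.

Under condition (b) the same formulas make sense, because $(m^2D-d)^{-1}$ is applied only to multiples of $\ee$. In the harmonics $m\ge2$ of \eqref{45}, the only known term that need not be a multiple of $\ee$ is $2iRY$, for $m=2$. If $d=4d_l$ for some $l$, we cancel its $l$th component by adding $ix(6d_l)^{-1}(\ee_l\cdot RY)\ee_l$ to $[\UU_1]_2$. This changes neither \eqref{44} nor $\FF_0$.

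With our choice of $\eta$, the mean in $\theta$ of the term of order $N^0$ is
\begin{align*}
\tilde V_t+D\tilde V_{xxx}+\partial_x[\FF_0]_0
&=\tilde V_t+DV_{xxx}+\big(R\tilde V+Q(\tilde V,\tilde V)\big)_x+\frac{4aa'}{3d}q+8a^2L_\ee\Lambda L_\ee V_x\\
&=V_t+DV_{xxx}+\big((R+a^2M)V+Q(V,V)\big)_x=0.
\end{align*}
So the residual is a trigonometric polynomial in $\theta$ with zero mean and smooth coefficients independent of $N$, plus $O(N^{-1})$. After the substitution \eqref{42}, an integration by parts shows that its primitive in $x$ is $O(N^{-1})$. Outside $\supp a$ we have $\UU=V$, and the residual vanishes.

\emph{Step 2: the boundary layers.} Since $N$ is an integer, $N\UU_{-1}+\UU_0$ satisfies \eqref{21}. Hence the differences between the two boundary values of $\UU$, and of $N^{-1}\frac d{dx}\UU$, are sums of terms $\beta(t)e^{im\vartheta}$ with $0<\abs m\le4$. Here $\beta$ is supported in $\supp a$ and is $O(N^{-1})$ in $C^1$.

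For each such $m$ and each $l$, the equation $d_l\rho^3+imd=0$ has roots $\rho_1,\rho_2$ with $\re\rho_1<0<\re\rho_2$. We add to $\UU$ the layer
\[
e^{im\vartheta}\big(\beta_1(t)e^{N\rho_1x}+\beta_2(t)e^{N\rho_2(x-2\pi)}\big)\ee_l.
\]
The two matching conditions form a linear system for $\beta_1,\beta_2$ whose determinant tends to $\pm(\rho_1-\rho_2)\ne0$. So they can be satisfied exactly, with $\beta_1,\beta_2=O(N^{-1})$ in $C^1$. The layers for $m$ and $-m$ are conjugate, and the resulting function $U^N$ is real.

The image of the layers under $\partial_t+D\partial_x^3$ is $O(e^{-cNx}+e^{-cN(2\pi-x)})$ for some $c>0$, so its primitive in $x$ is $O(N^{-1})$. Their contribution to $RU^N+Q(U^N,U^N)$ obeys the same exponential bound, whose integral is $O(N^{-1})$. This proves the lemma.
\end{proof}

We turn to the stability of $U^N$. Here the only boundary conditions we need to keep are \eqref{21}, so we may replace $\GG_z$ by
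\[
\Gamma_z(x,y):=\GG_z(x,y)-\Big(1-\frac y{2\pi}\Big)\GG_z(x,0)-\frac y{2\pi}\GG_z(x,2\pi).
\]
As functions of $x$, the subtracted terms solve the homogeneous equation and satisfy \eqref{21}. The new kernel satisfies \eqref{23}, and it vanishes for $y=0$ and $y=2\pi$.

Fix $\lambda\ge\lambda_0$. For functions on $\RR\times[0,2\pi]$ we set
\[
\norm W_{s,p}:=\norm{e^{-\lambda t}W}_{L^s_x(L^p_t)}.
\]
Functions of $z=\lambda+i\tau$ act as multipliers of the Laplace transform in time, so that $z=\partial_t$. Let $\Gamma$ be the operator with kernel $\Gamma_z$. Then $W=\Gamma G$ satisfies \eqref{21}, and $W_t+DW_{xxx}=G$ in $\RR\times(0,2\pi)$. By the Paley--Wiener theorem, $\Gamma$ preserves the functions vanishing for $t<0$, and its action on them does not depend on $\lambda$.

Integrating by parts in $y$, and using \eqref{23} and the Minkowski and Plancherel theorems, we obtain
\begin{equation}\label{46}
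\begin{gathered}
\norm{\Gamma G}_{\infty,2}\le C\big\lVert\abs z^{-2/3}G\big\rVert_{1,2},\qquad
\norm{\Gamma G_x}_{\infty,2}\le C\big\lVert\abs z^{-1/3}G\big\rVert_{1,2},\\
\norm{\Gamma G_{xx}}_{\infty,2}\le C\norm G_{\infty,2}.
\end{gathered}
\end{equation}
The second estimate has no boundary terms, and it defines $\Gamma G_x$ for non-smooth $G$. The boundary terms in the third involve only the values of $G$. We also have the Sobolev inequalities in time
\[
\norm G_{s,6}\le C\big\lVert\abs z^{1/3}G\big\rVert_{s,2},\qquad
\big\lVert\abs z^{-1/3}G\big\rVert_{s,2}\le C\norm G_{s,6/5}.
\]
None of these constants depends on $\lambda$. Finally, we set
\[
\norm W_*:=\norm W_{\infty,2}+N^{-1}\norm W_{\infty,6},\qquad
\norm G_{**}:=\norm G_{1,6/5}+N^{-1}\norm G_{1,2}.
\]

\begin{lemma}\label{l43}
Let $B^N(t,x)$ be smooth matrices, bounded uniformly in $N$ and supported in a fixed bounded time interval. Suppose that $\abs a\le a_*$, where $a_*=a_*(D,Q)$ is small enough. Then there is $\lambda$ such that the following holds for all large $N$. For every $G$ vanishing for $t<0$, with $\norm G_{**}<\infty$, the problem
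\begin{equation}\label{47}
W=-\Gamma\Phi_x,\qquad\Phi=2\psi L_\ee W+B^NW+G
\end{equation}
has a solution that vanishes for $t<0$, depends linearly on $G$, and satisfies
\[
\norm W_*\le C_1\norm G_{**}
\]
with $C_1$ independent of $N$.
\end{lemma}

\begin{proof}
By density we may assume that $G$ is smooth and compactly supported. For fixed $N$, a Neumann series solves \eqref{47} when $\lambda$ is very large, by \eqref{46}. The solution vanishes for $t<0$, and $\Phi$ has compact support in time. Hence $W$ has finite norms for every $\lambda\ge\lambda_0$. Since $\Gamma\partial_x$ gains one third of a time derivative, $W$ is smooth in $t$, and then in $x$ by the equation. It remains to prove the estimate.

Below, $C$ depends only on $D$ and $Q$. The constant $C_1$ may also depend on $a$, $\phi$ and the bound of $B^N$, but not on $\lambda$ or $N$. We assume $a_*\le1$ and $\lambda\le N^3$. Subscripts $l$ and $j$ denote components.

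\emph{Step 1: high time frequencies.} Fix $\epsilon>0$ such that $3\epsilon$ is smaller than $\abs d$ and than all the non-zero numbers $\abs{d-m^2d_l}$ with $m=1,2$. Let $\Pi_0$ be the projection on $\abs\tau\le\epsilon N^3$. For $m=\pm1,\pm2$, let $\Pi_m$ be the projection on $\abs{\tau-mdN^3}\le2\epsilon N^3$. Set
\[
\NN:=\big\lVert\abs z^{-1/3}(1-\Pi_0)\Phi\big\rVert_{1,2}.
\]
Then \eqref{47} and \eqref{46} give
\begin{equation}\label{48}
\NN\le(Ca_*+C_1N^{-1})\norm W_{\infty,2}+C\norm G_{**},\qquad
\norm{(1-\Pi_0)W}_{\infty,2}\le C\NN.
\end{equation}
The function $J:=DW_{xx}+\Phi$ satisfies $zW+J_x=0$. Differentiating $W=\int\partial_y\Gamma_z\,\Phi\,dy$ twice, and taking into account the jump on the diagonal, we find $J=D\int\partial_x^2\partial_y\Gamma_z\,\Phi\,dy$. So \eqref{23} yields, for $m=\pm1,\pm2$,
\begin{equation}\label{49}
\norm{\Pi_mW}_{\infty,2}+N^{-1}\norm{\Pi_mW_x}_{\infty,2}+N^{-2}\norm{\Pi_mJ}_{\infty,2}+N^{-1}\norm{\Pi_m\Phi}_{1,2}\le C\NN.
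\end{equation}

\emph{Step 2: two auxiliary facts.} If $b=a$ or $b=a^2$, then the Fourier transform of $be^{-imN\phi}$ is bounded by $C_1N^3\abs\tau^{-3}$. Its integral over $\abs\tau\ge\epsilon N^3$ is at most $C_1N^{-3}$. Therefore, for any $w$ and $m=\pm1,\pm2$,
\begin{equation}\label{410}
\norm{\Pi_0\big(be^{-im\vartheta}(1-\Pi_m)w\big)}_{1,2}\le C_1N^{-3}\norm w_{1,2}.
\end{equation}

Next suppose that $d\ne m^2d_l$, and put $u=\Pi_mW_l$, $v=\Pi_mJ_l$ and $\kappa=mN$. From $v_x=-zu$ and $d_lu_{xx}=v-\Pi_m\Phi_l$ we get
\[
\partial_x\big(e^{-i\kappa x}(v+i\kappa d_lu_x-\kappa^2d_lu)\big)
=e^{-i\kappa x}\big((i\kappa^3d_l-z)u-i\kappa\Pi_m\Phi_l\big).
\]
On the band of $\Pi_m$ we have $\abs{i\kappa^3d_l-z}\ge\epsilon N^3$. Dividing by this multiplier and using \eqref{49}, we obtain
\begin{equation}\label{411}
Ne^{-imNx}\Pi_mW_l=\partial_xH_1+H_0,\qquad\norm{H_1}_{\infty,2}+\norm{H_0}_{1,2}\le C\NN.
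\end{equation}

\emph{Step 3: low time frequencies.} Call a function \emph{acceptable} if the norm $\norm\cdot_{\infty,2}$ of its image under $\Pi_0\Gamma$ is at most
\begin{equation}\label{412}
Ca_*\NN+C_1\lambda^{-1/3}\big(\NN+\norm W_{\infty,2}\big)+C_1\norm G_{**}.
\end{equation}
A scalar function is called acceptable if its products with the vectors $\ee_l$ are. We shall prove that $\Phi_x$ is acceptable. The terms $(B^NW)_x$ and $G_x$ are acceptable by \eqref{46}, so we only have to consider the functions $(\psi W_l)_x$.

Let $l\ne j$. We have
\[
\psi W_l=\sum_{m=\pm1}ae^{-im\vartheta}\,Ne^{-imNx}W_l.
\]
By \eqref{410} we may replace $W_l$ by $\Pi_mW_l$ in the $m$th term. Since $d_l\ne d$, we may then use \eqref{411}. The factor $ae^{-im\vartheta}$ does not depend on $x$, so \eqref{46} bounds the result by $Ca_*\NN$.

The case $l=j$ is resonant. For it we use a local form of the quadratic normal form of the KdV equation; compare \cite{BIT}. Put $\Pi:=\Pi_1+\Pi_{-1}$. By \eqref{410} we may replace $W_j$ by $w:=\Pi W_j$. The functions
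\[
\Omega:=-z^{-1}\Pi J_j,\qquad\Psi:=2a\sin\theta
\]
satisfy $\Omega_x=w$, $\Psi_x=\psi$, and
\[
\Omega_t+d\Omega_{xxx}=-\Pi\Phi_j,\qquad
\norm\Omega_{\infty,2}\le CN^{-1}\NN,\qquad
\abs{\Psi_t+d\Psi_{xxx}}\le C_1N.
\]
By Leibniz's formula,
\[
3d(\psi w)_x=(\Psi\Omega)_t+d(\Psi\Omega)_{xxx}-(\Psi_t+d\Psi_{xxx})\Omega+\Psi\,\Pi\Phi_j.
\]
We apply \eqref{46} to each term on the right. The first contributes at most $Ca_*\NN$, because $\abs z^{1/3}\le CN$ on the band of $\Pi_0$. So does the second, because
\[
\norm{(\Psi\Omega)_x}_{\infty,2}=\norm{\psi\Omega+\Psi w}_{\infty,2}\le Ca_*\NN.
\]
The third contributes at most $C_1\lambda^{-2/3}\NN$.

In the last term we may remove $\Pi$. This follows from \eqref{410} and from
\begin{equation}\label{413}
\norm\Phi_{1,2}\le C_1N\big(\norm W_{\infty,2}+\norm G_{**}\big).
\end{equation}
Now
\[
\Psi\Phi_j=4Na^2\sin(2\theta)\,q\cdot W+\Psi\,(B^NW+G)_j.
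\]
The second summand is acceptable by \eqref{46}. The first contains only the harmonics $m=\pm2$. By admissibility, $d\ne4d_l$ whenever $q_l\ne0$. So \eqref{410}, \eqref{411} and \eqref{46} show that it is acceptable too.

\emph{Step 4: conclusion.} We have bounded $\norm{\Pi_0W}_{\infty,2}$ by \eqref{412}. Combining this with \eqref{48} and $N^{-1}\le\lambda^{-1/3}$, we get
\[
\norm W_{\infty,2}\le(Ca_*+C_1\lambda^{-1/3})\norm W_{\infty,2}+C_1\norm G_{**}.
\]
We choose first $a_*$, and then $\lambda$, so that the coefficient on the right is at most $1/2$. Finally,
\[
\norm W_{\infty,6}\le C\big\lVert\abs z^{1/3}W\big\rVert_{\infty,2}\le C\norm\Phi_{1,2},
\]
and \eqref{413} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
Extend $V$ smoothly to all times. Set $U^N=V$ and $\Phi^N=0$ outside $[0,T]$, and choose $\chi\in C_c^\infty(\RR)$ equal to $1$ on $[0,T]$. We want to solve \eqref{47} with
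\[
B^N=\chi\big(R+2L_{U^N-\psi\ee}\big),\qquad G=\Phi^N+\chi Q(W,W).
\]
By Lemma \ref{l42}, the matrices $B^N$ are uniformly bounded and $\norm{\Phi^N}_{**}=O(N^{-1})$. We have
\[
\norm W_{\infty,3}\le\norm W_{\infty,2}^{1/2}\norm W_{\infty,6}^{1/2}\le N^{1/2}\norm W_*.
\]
So H\"older's inequality in time, with $\frac56=\frac12+\frac13$ and $\frac12=\frac16+\frac13$, gives
\[
\norm{\chi Q(W,W')}_{**}\le C_2N^{1/2}\norm W_*\norm{W'}_*,
\]
where $C_2$ does not depend on $N$. For large $N$, Lemma \ref{l43} and the contraction principle provide a solution that vanishes for $t<0$ and satisfies $\norm W_*=O(N^{-1})$.

This solution is smooth. Indeed, $\Gamma\partial_x$ gains one third of a time derivative, so $e^{-\lambda t}W\in H^{1/3}(\RR)$ uniformly in $x$. The product of two functions of $H^s(\RR)$ lies in $H^{2s-1/2}(\RR)$ for $1/4<s<1/2$. Using this with $s=1/3$ and then with $s=5/12$, we reach $H^{2/3}(\RR)$. From there the algebra property gives all time derivatives, and the equation gives the space derivatives.

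Thus $U=U^N+W$ is a regular solution with coefficient $R$, and $U(0)=V(0)$. Outside $\supp a$ we have $U-V=W$, which is $O(N^{-1})$ in $L^2$.
\end{proof}

\section{Approximate pointwise controllability}\label{s5}

From now on $R$ is constant again.

\begin{definition}
For $U,V\in H^1$ and $T\ge0$, we write $U\leadsto_TV$ if, for every $\varepsilon>0$, some trajectory of duration at most $T+\varepsilon$ starts from $U$ and ends within $\varepsilon$ of $V$ in $L^2$. We write $\leadsto$ for $\leadsto_0$.
\end{definition}

We use the following properties freely.
\begin{enumerate}[\upshape (a)]
\item If $U\leadsto_TV\leadsto_{T'}W$, then $U\leadsto_{T+T'}W$. This follows from Lemma \ref{l23} (ii).
\item If $U\leadsto_{T_k}V_k$, $T_k\to0$, and $V_k\to V\in H^1$ in $L^2$, then $U\leadsto V$.
\item In the definition we may require the final state to be smooth and within $\varepsilon$ of $V$ in $H^1$. To see this, follow a short trajectory starting from $V$, using Lemma \ref{l23}, and apply Proposition \ref{p32}.
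\item We have $U\leadsto U$. Hence, if $\Theta:H^1\to H^1$ is continuous and $U\leadsto\Theta U$ for all smooth $U$, then the same holds for all $U\in H^1$.
\end{enumerate}

For a symmetric matrix $M$, the operators $\Theta_s:=e^{-sM\partial_x}$ translate the components along the eigenvectors of $M$. They are unitary on all Sobolev spaces. We call $M$ \emph{accessible} if $U\leadsto\Theta_sU$ for all $U\in H^1$ and $s\in\RR$. It suffices to check this for smooth $U$ and $s>0$. Indeed, by Dirichlet's approximation theorem, $\Theta_s$ tends strongly to the identity along some sequence $s\to+\infty$.

We also introduce the linear subspace
\[
E:=\{\xi\in\RR^n:\ U\leadsto U+\varphi\xi\text{ for all }U\in H^1\text{ and }\varphi\in H^1(\TT;\RR)\}.
\]

\begin{proposition}\label{p51}
The matrix $M_j$ is accessible for every admissible $j$, and $L_\xi$ is accessible for every $\xi\in E$.
\end{proposition}

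\begin{proof}
Let $U$ be smooth, $M$ symmetric and $m(t)$ smooth. Consider the free periodic problem
\[
V_t+DV_{xxx}+\big((R+m(t)M)V+Q(V,V)\big)_x=0,\qquad V(0)=U.
\]
Its linear terms are skew-adjoint on every $H^k$ and drop out of the energy estimates. So the classical energy method for symmetric hyperbolic systems \cite{Kat} gives a smooth solution, with an existence time and Sobolev bounds independent of $m$. If $s(t)=\int_0^tm$, then the time derivative of $\Theta_{-s(t)}V(t)$ is bounded in $L^2$. Hence
\begin{equation}\label{51}
\norm{V(t)-\Theta_{s(t)}U}\le C_Ut.
\end{equation}

Let $M=M_j$ and $s>0$, and let $\varepsilon$ be small. Take $m=b^2$, where $b\in C_c^\infty(0,\varepsilon)$ and $\int b^2=s$. Choose an integer $k$ so large that $a:=b/\sqrt k$ satisfies $\abs a\le a_*$. Applying Theorem \ref{t41} $k$ times on $[0,2\varepsilon]$, we lower the coefficient from $R+ka^2M$ to $R$. We obtain trajectories that start from $U$ and are arbitrarily close to $V$ in $L^2((\varepsilon,2\varepsilon)\times\TT)$. By \eqref{51}, one of them passes within $O(\varepsilon)$ of $\Theta_sU$ before the time $2\varepsilon$. So $M_j$ is accessible.

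Now let $M=L_\xi$ with $\xi\in E$, and let $m$ be a large constant. Then $V+m\xi/2$ is a trajectory, and therefore
\[
U\leadsto U+m\xi/2\leadsto_{s/m}V(s/m)+m\xi/2\leadsto V(s/m).
\]
We let $m\to\infty$ and use \eqref{51}.
\end{proof}

Next we study short impulses. For a large number $K$ we put $h:=K^{-3}$ and
\[
\abs W_K:=\norm W_{L^\infty}+K^{-1/2}\norm{W_x},\qquad
\norm W_K^2:=\norm W^2+K^{-2}\norm{W_x}^2.
\]
Then $\abs W_K\le CK^{1/2}\norm W_K$. The group $\mathcal T(t):=e^{-tD\partial_x^3}$ acts on the $k$th Fourier mode as $e^{itk^3D}$. If $\lvert\hat W_k\rvert\le C\min(1,K^3\abs k^{-3})$ for all $k$, then
\begin{equation}\label{52}
\abs W_K\le CK\qtq{and}\norm W_K^2\le CK.
\end{equation}

\begin{lemma}\label{l52}
Let $K$ be large, depending only on $D,R,Q$. Let $Z$ solve $Z_t+DZ_{xxx}=F\delta_0$ on $[0,h]$, where $Z(0)\in H^1$ and $F$ is a step function. Suppose that $\abs{Z(t)}_K\le A$ on $[0,h]$, with $1\le A\le K^{5/4}$. Then $Z(0)\leadsto_hZ(h)+W$ for some $W$ satisfying
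\[
\norm W\le CK^{-5/2}A^2,\qquad\norm W_{H^1}\le CK^{-1}A^2.
\]
\end{lemma}

\begin{proof}
By (c) we may first move to a smooth state arbitrarily close to $Z(0)$ in $H^1$, and include the resulting error in $W$. So we assume that $Z(0)$ is smooth. The forced part of $Z$ has Fourier coefficients $O(\abs k^{-3})$, so that $Z\in X_h$. We solve
\[
W(t)=-\int_0^tS(t-t')\big(R(Z+W)+Q(Z+W,Z+W)\big)_x(t')\,dt'.
\]
By Proposition \ref{p22} (i), a source bounded by $1$ in $L^2$ gives an integral of size $O(K^{-3})$ in $L^2$ and $O(K^{-3/2})$ in $H^1$. Its size for $\abs\cdot_K$ is therefore $O(K^{-2})$. Moreover,
\[
\norm{Q(W,W')_x}\le CK^{1/2}\abs W_K\abs{W'}_K.
\]
Since $K^{-3/2}A\le K^{-1/4}$, we have a contraction on the ball $\sup_t\abs{W(t)}_K\le A$. The source is at most $CK^{1/2}A^2$ in $L^2$, which gives the stated bounds for $W(h)$. By Proposition \ref{p22} (ii), $Z+W$ is a trajectory.
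\end{proof}

\begin{proposition}\label{p53}
The range of every accessible matrix is contained in $E$.
\end{proposition}

\begin{proof}
Let $M$ be accessible, and let $M\xi=\nu\xi$ with $\nu\ne0$ and $\abs\xi=1$. We have to show that $\xi\in E$.

\emph{Step 1: functions with zero mean.} Let $\varphi$ be a real trigonometric polynomial with zero mean, and let $\mu>0$ be small, with $1/\mu$ an integer. We claim that for every smooth $U$ there are arbitrarily small $T$ and states $U'$ such that
\begin{equation}\label{53}
U\leadsto_TU',\qquad\norm{U'-U-\mu\varphi\xi}\le\mu^{4/3}.
\end{equation}
In this step the constants $C$, and the required smallness of $\mu$, may depend on $\varphi$ and $M$ but not on $U$. We use many small impulses and choose their positions by averaging, as in Maurey's empirical method \cite{Pis}.

The constant control $F=2\pi ch^{-1}\xi$ takes a state $Z$ of the linear system to $\mathcal T(h)(Z+c\Psi)$ in time $h$, where
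\[
\hat\Psi_k=\frac1h\int_0^he^{-itk^3D}\xi\,dt.
\]
By \eqref{52}, the almost periodic function
\[
\Delta(s):=\varphi(-\nu s)\,\Theta_{-s}\Psi-\varphi\xi,\qquad s\in\RR,
\]
satisfies $\norm{\Delta(s)}_K^2\le CK$.

Consider the mean value in $s$ of its first term. Its $k$th Fourier coefficient is $\sum_m\hat\varphi_m\pi_{k,m}\hat\Psi_k$, where $\pi_{k,m}$ is the orthogonal projection on $\ker(kM-m\nu)$. Since $\hat\varphi_0=0$, only finitely many $k$ contribute, independently of $K$. For these $k$ we have $\hat\Psi_k=\xi+O(h)$, and $\pi_{k,m}\xi$ equals $\xi$ if $m=k$ and $0$ otherwise. So the mean value of $\Delta$ is $O(h)$ for the Hilbert norm $\norm\cdot_K$. Consequently, for each $Y\in H^1$ there is $s$ such that
\begin{equation}\label{54}
(Y,\Delta(s))_K\le Ch\norm Y_K.
\end{equation}

Let $K$ be a large integer, and set $\tau:=\mu^2/K$ and $V_i:=U+i\tau\varphi\xi$ for $0\le i\le K/\mu$. We construct states with
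\[
V_i+Y_i\leadsto_hV_{i+1}+Y_{i+1},\qquad Y_0=0,\qquad y_i:=\norm{Y_i}_K\le\mu^{4/3}.
\]
Given $Y_i$, choose $s$ as in \eqref{54} for $Y=Y_i$. Apply $\Theta_s$, then the impulse with $c=\tau\varphi(-\nu s)$, and finally $\Theta_{-s}$. Since $\abs cK\le C$, Lemma \ref{l52} applies to the impulse with $A=C_U+CK^{1/2}y_i$. We arrive at
\[
\Theta_{-s}\mathcal T(h)\Theta_s\big(V_{i+1}+Y_i+\tau\Delta(s)\big)+\Theta_{-s}W,\qquad
\norm W_K\le CK^{-1}y_i^2+C_UK^{-2}.
\]
The operator $\Theta_{-s}\mathcal T(h)\Theta_s$ is unitary for $\norm\cdot_K$, and it moves the smooth function $V_{i+1}$ by at most $C_Uh$. Hence
\[
y_{i+1}\le\big(y_i^2+C\tau hy_i+C\tau^2K\big)^{1/2}+CK^{-1}y_i^2+C_UK^{-2}.
\]
As long as $y_i\le\mu^{4/3}$, this implies
\[
y_{i+1}^2\le y_i^2+C\mu^4K^{-1}+C_UK^{-3/2}.
\]
Over at most $K/\mu$ steps, these increments add up to at most $C\mu^3+C_U\mu^{-1}K^{-1/2}$. This is less than $\mu^{8/3}$ if first $\mu$ is small and then $K$ is large. So the induction closes. The total time is $K^{-2}/\mu$, and \eqref{53} follows.

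We repeat \eqref{53} $1/\mu$ times, moving to a nearby smooth state before each repetition. In arbitrarily short time we come within $2\mu^{1/3}$ of $U+\varphi\xi$. Letting $\mu\to0$ and using density, we obtain $U\leadsto U+\varphi\xi$ for all $U\in H^1$ and all $\varphi\in H^1(\TT;\RR)$ with zero mean.

\emph{Step 2: constants.} Let $c\in\RR$ and $d_*:=\min_l\abs{d_l}$. On the time interval $[-h,h]$ we use the control with components
\[
F_l(t)=\frac{\pi c\,\xi_l\abs{d_l}}{hd_*}\quad\text{if }\abs t\le\frac{hd_*}{\abs{d_l}},\qquad F_l(t)=0\quad\text{otherwise}.
\]
Its contribution to the final state of the linear system is $c\,\mathcal T(h)(\zeta\xi)$. Here $\zeta$ is the real scalar function with Fourier coefficients $\sin(hd_*k^3)/(hd_*k^3)$, whose mean equals $1$.

By Step 1 we may add $c(1-\zeta)\xi$ to the state at $t=0$. With this jump, the linear evolution takes $U$ to $\mathcal T(2h)U+c\xi$. By \eqref{52}, Lemma \ref{l52} applies on $[-h,0]$ with $A=O(K)$. The error is $O(K^{-1/2})$ in $L^2$ and $O(K)$ in $H^1$. So the lemma applies again on $[0,h]$ with $A=O(K)$, and the total error is $O(K^{-1/2})$ in $L^2$. Letting $K\to\infty$, we get $U\leadsto U+c\xi$.
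\end{proof}

\section{Global pointwise controllability}\label{s6}

We can now state an algebraic criterion, valid for any number of equations.

\begin{theorem}\label{t61}
Let the eigenvalues of $D$ be distinct and non-zero. Assume that
\begin{enumerate}[\upshape (i)]
\item $L_\xi$ is invertible for some $\xi\in\RR^n$;
\item if a subspace $E'\subset\RR^n$ contains the range of $M_j$ for each admissible $j$, and the range of $L_\xi$ for each $\xi\in E'$, then $E'=\RR^n$.
\end{enumerate}
Then \eqref{12} is globally pointwise controllable for every symmetric matrix $R$.
\end{theorem}

\begin{proof}
By Propositions \ref{p51} and \ref{p53} and assumption (ii), we have $E=\RR^n$. Therefore $U\leadsto V$ for all $U,V\in H^1$.

Let $T>0$ and $U_0,U_T\in L^2$. Let $c$ be the constant state of Proposition \ref{p33}, and let $\mathcal O$ be the neighborhood corresponding to the time $T/4$. By Lemma \ref{l23} (i), a solution starting from $U_0$ enters $H^1$ before the time $T/8$. From there we reach $\mathcal O$ in time at most $T/8$, by property (c) of Section \ref{s5}. Then we reach $c$ exactly in time $T/4$, and we stay there with zero control until the time $T/2$.

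In the same way we join $U_T(-\,\cdot)$ to $c$ in time $T/2$. Time reversal turns this into a solution from $c$ to $U_T$ on $[T/2,T]$. If $U_0,U_T\in H^1$, then all the pieces are trajectories.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t12} (i)]
We verify the hypotheses of Theorem \ref{t61}. Number the eigenvalues so that $\abs{d_1}\le\abs{d_2}$; then the index $1$ is admissible. Write
\[
L_{\ee_1}=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix},\qquad
L_{\ee_2}=\begin{pmatrix}\beta&\gamma\\\gamma&\eta\end{pmatrix},\qquad
p:=Q(\ee_1,\ee_2)=(\beta,\gamma).
\]
We have
\[
\det L_\xi=(\alpha\gamma-\beta^2)\xi_1^2+(\alpha\eta-\beta\gamma)\xi_1\xi_2+(\beta\eta-\gamma^2)\xi_2^2.
\]
This form vanishes identically only if $(\alpha,\beta,\gamma)$ and $(\beta,\gamma,\eta)$ are linearly dependent, that is, only if $P$ is a cube. So hypothesis (i) holds.

If $p=0$, then $\alpha\eta\ne0$. Both indices are admissible by condition (b), and $M_j$ is a non-zero multiple of $\ee_j\otimes\ee_j$. So hypothesis (ii) holds. From now on we assume $p\ne0$.

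First we show that $M_j\ne0$ for some admissible $j$. With $\kappa:=6d_1/(d_2-d_1)\ne0$, formula \eqref{41} becomes
\[
\frac{3d_1}4M_1=\kappa\,p\otimes p-\alpha L_{\ee_1}-\beta L_{\ee_2}.
\]
Hence $M_1=0$ means that
\[
\alpha^2=(\kappa-1)\beta^2,\qquad\alpha\beta=(\kappa-1)\beta\gamma,\qquad\alpha\gamma+\beta\eta=\kappa\gamma^2.
\]
Suppose that these equations hold. If $\beta=0$, they give $\alpha=\gamma=0$, contrary to $p\ne0$. So $\beta\ne0$, and then $\kappa\ge1$, $\alpha=(\kappa-1)\gamma$ and $\beta\eta=\gamma^2$. If $\kappa>1$, we also get $\alpha\gamma=\beta^2$. Then $\alpha,\beta,\gamma,\eta$ form a geometric progression and $P$ is a cube, which is excluded. So $\kappa=1$, that is, $d_2=7d_1$. But then the index $2$ is admissible. Exchanging the two indices in this argument, $M_2=0$ would force $6d_2/(d_1-d_2)\ge1$, whereas this number equals $-7$.

Fix an admissible $j$ with $M_j\ne0$, and let $l$ be the other index. If (ii) fails, then $E'$ is a line spanned by a unit vector $\xi$. Let $\xi'$ be a unit vector orthogonal to $\xi$. Since $L_\xi$ is symmetric with range in $E'$, we have $Q(\xi,\xi')=0$. Therefore
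\[
3P(\zeta)=c\,(\zeta\cdot\xi)^3+c'(\zeta\cdot\xi')^3,
\]
where $cc'\ne0$ because $P$ is not a cube. Consequently, for every $\zeta\in\RR^2$,
\[
L_\zeta\xi=c\,(\zeta\cdot\xi)\,\xi\qtq{and}L_\zeta\xi'=c'(\zeta\cdot\xi')\,\xi'.
\]
Since $p\ne0$, the vectors $\xi$ and $\xi'$ do not lie on the coordinate axes. By \eqref{41},
\[
\xi'\cdot M_j\xi=\frac{8cc'}{d_l-d_j}\,(\ee_j\cdot\xi)(\ee_j\cdot\xi')(\ee_l\cdot\xi)(\ee_l\cdot\xi')\ne0.
\]
This contradicts $M_j\xi\in E'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t12} (ii)]
For almost every $D$, the eigenvalues are distinct and non-zero, and all indices satisfy condition (a). Fix such a matrix and diagonalize it. The hypotheses of Theorem \ref{t61} hold whenever
\[
\det L_{\ee_1+\cdots+\ee_n}\cdot\det(M_1+\cdots+M_n)\ne0.
\]
The left side is a polynomial in $Q$. It does not vanish for $3P(\xi)=\xi_1^3+\cdots+\xi_n^3$, because then $L_{\ee_j}=\ee_j\otimes\ee_j$ and $M_j=-\frac4{3d_j}\ee_j\otimes\ee_j$. Hence it is non-zero for almost every $Q$, and we conclude by Fubini's theorem.
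\end{proof}

\end{document}
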